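# Social Welfare under Heterogeneous Time Preferences via a Single Discounted MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that controls a Markov decision process (MDP) for several principals must weigh rewards that are discounted at different rates. Bahmani, Paul, Schewe, Tasdighi Kalat and Trivedi proved that, for reasonably spaced discount factors, the largest sum of the principals' payoffs can be computed in polynomial time, and that the associated decision problem is P-complete.

We give a simpler proof by reducing the whole problem to one ordinary discounted MDP. After an initial period, we replace the extra impatience of each principal by a chance of leaving. This preserves the welfare of every strategy. The agent now also sees who has left, but one short lemma shows that an optimal action remains optimal after a departure. A single call to a standard MDP solver therefore returns the exact optimal welfare and an optimal pure counting strategy.

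## 1 Introduction

Markov decision processes with one discount factor are well understood: they have optimal positional strategies, and a linear program finds them [Puterman, 1994]. When one agent serves several principals, a natural objective is *social welfare*, the sum of their discounted payoffs. If the discount factors differ, the relative weights of the principals change at every step, and optimal strategies may need memory. This paper shows that the problem is nevertheless an instance of the classical one, on a somewhat larger state space.

**Time Preference as Departure.** A discount factor can be read as a probability of survival. Let $\lambda_0$ be the largest discount factor. In expectation, a principal with factor $\lambda_i$ is the same as a principal with factor $\lambda_0$ who, at each step, stays with probability $\lambda_i/\lambda_0$ and otherwise leaves for good. Recording who is still present gives an MDP with a single discount factor.

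**The Need for Delay.** This translation overestimates welfare, because the agent can react to departures. The remedy is to discount as usual for the first $\kappa$ steps and to start the departures afterwards.

**Example 1 (Delayed departures).** We borrow the hotel example of Bahmani et al. [2026]. In state $s_0$, the agent can wait, with reward $3$, or invest, with reward $-1$. Investing leads to an absorbing state with reward $6$ per step. Alice and Bob both receive these rewards, with discount factors $2/3$ and $1/3$. The best strategy waits twice and then invests, for a welfare of $127/9$.

Now give both principals the factor $2/3$, and let Bob leave with probability $1/2$ at each step. The agent waits until Bob has left and then invests. This earns $29/2$, which is too much.

Suppose instead that Bob's weight is halved at each of the first two steps, and that only then may he leave. With his weight at $1/4$, investing is optimal whether he is present or not. Seeing his departure is now useless, and the value is exactly $127/9$.

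**Contributions.** We show that a polynomial delay suffices whenever the discount factors are reasonably spaced. This gives a new proof of the main theorem of Bahmani et al. [2026, Theorem 2], including the synthesis of optimal strategies. The proof has two lemmas. Lemma 1 computes an expectation, and Lemma 2 shows that departures preserve optimal actions.

The original proof solves one MDP per principal, pruning actions after each. It then expands welfare as a series of advantages, proves that the signs of their partial sums persist over time, and bounds the time at which those signs settle. Finally, it solves a finite-horizon problem and joins that solution to the long-term strategy.

Our proof needs no pruning hierarchy, advantage series or sign-persistence lemma. The first $\kappa$ steps are part of the one MDP, so they need no separate algorithm or correctness proof. We retain one ingredient: a non-zero rational of bounded length eventually outweighs terms that decay faster. Our $\kappa$ is a worst-case bound, and we do not claim a faster algorithm in practice.

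**Related Work.** Feinberg and Shwartz [1994] studied the same objective under the name *weighted discounted criteria*. For finite MDPs, they proved that some optimal pure strategy is eventually stationary, and they computed one by successively restricting the action sets. Bahmani et al. [2026] follow a similar route and obtain the polynomial bound. Chatterjee et al. [2013] treat multi-objective questions with objective-dependent discount factors.

Several ingredients of our construction are known. Discounting as random termination goes back to Shapley [1953], and replacing a shrinking weight by random survival is the "Russian roulette" of Monte Carlo simulation. Alur et al. [2021] use termination to make state-dependent discount factors uniform. Pitis [2023] stores the principals' current weights in the state, where they range over an infinite set. Bounding a value by giving the agent extra information is an *information relaxation* [Brown et al., 2010]. What we add, and have not seen elsewhere, is that delayed departures give a finite relaxation that is exact.

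The hardness argument is not new. It is the reduction of Bahmani et al., phrased for circuits in the manner of Papadimitriou and Tsitsiklis [1987].

## 2 Preliminaries

An MDP has a finite set $S$ of states, a finite non-empty set $A(s)$ of actions at each state $s$, and rational transition probabilities $p(s'\mid s,a)$. A *strategy* maps each finite run to a distribution over the available actions. It is *pure* if it never randomises, and *counting* if it depends only on the current state and the number of steps taken. It is *positional* if it is pure and depends only on the current state.

An *ordinary discounted MDP* also has rational rewards $r(s,a)$ and one rational discount factor $\lambda\in(0,1)$. Its *value* $U(s)$ is the supremum, over all strategies, of the payoff $\mathbb E\sum_{t\ge0}\lambda^t r(s_t,a_t)$ from $s$. Put
$$Q(s,a)=r(s,a)+\lambda\sum_{s'}p(s'\mid s,a)\,U(s'),$$
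and call $a$ *optimal at* $s$ if $Q(s,a)=U(s)$. We use only the following textbook result about MDPs, on which the original proof also relies.

**Fact 1** ([Puterman, 1994, Sections 6.2 and 6.9], with [Khachiyan, 1979]). *In an ordinary discounted MDP, $U(s)=\max_a Q(s,a)$ for every $s$. Every positional strategy that chooses only optimal actions attains $U$ from every state. The value and such a strategy can be computed exactly in time polynomial in the binary encoding of the MDP.*

### 2.1 Asymmetrically-Discounted MDPs

**Definition 1.** An *asymmetrically-discounted MDP* $\mathcal M$ is an MDP together with a set $P=\{0,\dots,n-1\}$ of principals, rational rewards $R(s,a,i)$ for $i\in P$, and rational discount factors $1>\lambda_0>\dots>\lambda_{n-1}>0$.

The strict order loses nothing, since principals who share a discount factor can be combined by adding their rewards. Let $N$ be the length of the binary encoding of $\mathcal M$. Let $q$ be the least positive integer such that $\lambda_i/\lambda_{i+1}\ge 1+1/q$ for all $i<n-1$.

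**Assumption 1.** The discount factors are *reasonably spaced*: $q$ is bounded by a fixed polynomial in $N$.

This is the assumption of Bahmani et al. We need it only for the complexity bounds.

### 2.2 Social Welfare

The *social welfare* of a strategy $\sigma$ from a state $s$ is
$$\mathsf{SW}_\sigma(s)=\mathbb E\sum_{t\ge0}\sum_{i\in P}\lambda_i^t\,R(s_t,a_t,i).$$
Write $\mathsf{SW}_*(s)=\sup_\sigma \mathsf{SW}_\sigma(s)$. A strategy is *welfare-optimal* if it attains this supremum from every state. The problem SocialWelfare takes $\mathcal M$ and $s$, and asks whether $\mathsf{SW}_\sigma(s)\ge0$ for some $\sigma$. An instance is *two-player zero-sum* if $n=2$ and $R(s,a,1)=-R(s,a,0)$ for all $s$ and $a$.

## 3 Computing Welfare-Optimal Strategies

We first build an ordinary discounted MDP $\mathcal G$ in which every strategy of $\mathcal M$ earns exactly its social welfare (Section 3.1). We then show that the extra information available in $\mathcal G$ is useless (Section 3.2). The algorithm and the theorem follow in Section 3.3.

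### 3.1 The Departure MDP

Let $\mu_i=\lambda_i/\lambda_0$, so that $1=\mu_0>\dots>\mu_{n-1}>0$. Let $L$ be a random element of $P$ with $\Pr(L\ge i)=\mu_i$ for all $i\in P$. Fix an integer delay $\kappa\ge0$.

**Definition 2.** The *departure MDP* $\mathcal G$ has discount factor $\lambda_0$. Its states are the triples $(s,j,k)$ with $s\in S$, *counter* $j\in\{0,\dots,\kappa\}$ and *level* $k\in P$, where $k=n-1$ whenever $j<\kappa$. In state $(s,j,k)$, an action $a\in A(s)$ gives the reward
$$\sum_{i\le k}\mu_i^{\,j}\,R(s,a,i)$$
and moves $s$ as in $\mathcal M$. If $j<\kappa$, the counter increases by one. If $j=\kappa$, the counter stays, and the level becomes $\min(k,L)$ for a fresh independent draw of $L$.

At level $k$, the principals still present are $0,\dots,k$. The MDP has $(\kappa+n)|S|$ states. Any strategy of $\mathcal M$ can be played in $\mathcal G$ by ignoring the last two coordinates.

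**Lemma 1.** *The payoff in $\mathcal G$ of a strategy $\sigma$ of $\mathcal M$, starting from $(s,0,n-1)$, is $\mathsf{SW}_\sigma(s)$.*

*Proof.* Under $\sigma$, the sequence $(s_t,a_t)_{t\ge0}$ has the same law as in $\mathcal M$ and is independent of the draws of $L$. For $t\le\kappa$, the coefficient of $R(s_t,a_t,i)$ in the reward at time $t$ is $\mu_i^t$. For $t>\kappa$, it is $\mu_i^\kappa$ with probability $\mu_i^{t-\kappa}$, and $0$ otherwise. In both cases its mean is $\mu_i^t$, and $\lambda_0^t\mu_i^t=\lambda_i^t$. ∎

### 3.2 Departures Preserve Optimal Actions

We now choose the delay. Let $d$ be the product of the denominators of all numbers in $\mathcal M$, and put
$$C=\frac{1+\max|R|}{1-\lambda_0},\qquad \delta=(2d^2)^{-n|S|-1}.$$
Let $h$ be the least integer with $2^h>2nC/\delta$, and set $\kappa=qh$. Since $(1+1/q)^q\ge2$, the final weights $w_i=\mu_i^\kappa$ satisfy
$$\delta\,w_i>2nC\,w_{i+1}\qquad\text{for all } i<n-1. \tag{1}$$

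**Lemma 2.** *Let $k\ge1$. An action that is optimal at $(s,\kappa,k)$ is also optimal at $(s,\kappa,k-1)$.*

*Proof.* The states with counter $\kappa$ are closed under transitions, and we work only with them. Write $U_k(s)$ and $Q_k(s,a)$ for $U$ and $Q$ at $(s,\kappa,k)$. Let $a$ be optimal at $(s,\kappa,k)$, and let
$$g=U_{k-1}(s)-Q_{k-1}(s,a)\ \ge 0$$
be the loss from playing it one level lower. We must show that $g=0$.

*The loss is small.* The levels $\min(k,L)$ and $\min(k-1,L)$ coincide unless $L\ge k$. That event has probability $\mu_k$ and leaves both levels unchanged. Hence, for every state $y\in S$ and action $b\in A(y)$,
$$Q_k(y,b)-Q_{k-1}(y,b)=w_kR(y,b,k)+\lambda_k\sum_{y'}p(y'\mid y,b)\bigl(U_k(y')-U_{k-1}(y')\bigr).$$
Let $e$ be the largest absolute value of the left-hand side. Taking maxima over actions gives $|U_k-U_{k-1}|\le e$ at every state. So $e\le w_k\max|R|+\lambda_ke$, and thus $e\le Cw_k$. As $U_k(s)=Q_k(s,a)$, we obtain
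$$g\le 2Cw_k. \tag{2}$$

*A loss this small is zero.* Fix a positional strategy $\tau$ of $\mathcal G$ that chooses only optimal actions. The reward is $\sum_iw_ir_i$, where $r_i$ pays $R(\cdot,\cdot,i)$ while principal $i$ is present and $0$ afterwards. Let $u_i$ be the $\lambda_0$-discounted payoff of $\tau$ for the reward $r_i$, so that $U=\sum_iw_iu_i$. With $z=(s,\kappa,k-1)$, this gives
$$g=\sum_i w_ix_i,\qquad\text{where}\quad x_i=u_i(z)-\Bigl(r_i(z,a)+\lambda_0\sum_{z'}p(z'\mid z,a)\,u_i(z')\Bigr).$$
Each $x_i$ is a difference of two payoffs for $r_i$, so $|x_i|\le2C$. For $i\ge k$ we have $x_i=0$, because principal $i$ has already left.

Cramer's rule shows that every non-zero $x_i$ has $|x_i|\ge\delta$. Indeed, $\lambda_0$ times a non-zero transition probability has the form $p(y'\mid y,b)\lambda_\ell$ or $p(y'\mid y,b)(\lambda_\ell-\lambda_{\ell+1})$, so it is an integer multiple of $d^{-2}$. Let $T_\tau$ be the transition matrix of $\tau$. Then $B=d^2(I-\lambda_0T_\tau)$ is an invertible integer matrix of order $n|S|$ with absolute row sums at most $2d^2$, so $|\det B|\le(2d^2)^{n|S|}$. The vector $Bu_i=d^2r_i(\cdot,\tau(\cdot))$ is integral. Therefore the entries of $u_i$ are integer multiples of $1/\det B$, and $x_i$ is an integer multiple of $1/(d^2\det B)$.

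Suppose that $g\neq0$, and let $i<k$ be the first index with $x_i\ne0$. By (2),
$$\delta\,w_i\ \le\ |w_ix_i|\ \le\ g+\sum_{i<\ell<k}w_\ell|x_\ell|\ \le\ 2C\sum_{i<\ell\le k}w_\ell\ \le\ 2nC\,w_{i+1}.$$
This contradicts (1). ∎

### 3.3 Complexity

By Lemma 2, the agent may behave as if nobody ever leaves. This gives the following procedure.

> **Algorithm 1: Compute optimal social welfare**
>
> 1. Build $\mathcal G$ with delay $\kappa=qh$.
> 2. Compute its value $U$ and a positional strategy $\tau$ that chooses only optimal actions.
> 3. Return the values $U(s,0,n-1)$ and the strategy $\sigma_*$ that plays $\tau(s,\min(t,\kappa),n-1)$ in state $s$ at time $t$.

**Theorem 1.** *Every asymmetrically-discounted MDP has a welfare-optimal pure counting strategy whose counter stops at $\kappa=O(qN^3)$. For reasonably spaced discount factors, Algorithm 1 computes this strategy and the exact values $\mathsf{SW}_*(s)$ in polynomial time, and SocialWelfare is P-complete. It remains P-complete for a single principal and for two-player zero-sum instances.*

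*Proof. Correctness.* In $\mathcal G$, starting from $(s,0,n-1)$, the counter at time $t$ is $\min(t,\kappa)$. So $\sigma_*$ acts as the positional strategy $(y,j,k)\mapsto\tau(y,j,n-1)$. Its actions are optimal at level $n-1$, and hence at every level by Lemma 2. By Fact 1, it attains $U(s,0,n-1)$. Lemma 1 now gives, for every strategy $\sigma$ of $\mathcal M$,
$$\mathsf{SW}_\sigma(s)\ \le\ U(s,0,n-1)\ =\ \mathsf{SW}_{\sigma_*}(s).$$

*Running time.* Each of $n$, $|S|$, $\log d$ and $\log C$ is $O(N)$, so $h=O(N^3)$ and $\kappa=O(qN^3)$. The MDP $\mathcal G$ has $(\kappa+n)|S|$ states. Its probabilities have $O(N)$ bits, and each of its rewards is a sum of at most $n$ rationals with $O(\kappa N)$ bits. By Fact 1, it can be built and solved in time polynomial in $N$ and $q$. Under Assumption 1, this is polynomial in $N$. Since the optimum is attained, testing whether $U(s,0,n-1)\ge0$ decides SocialWelfare.

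*Hardness.* Evaluating a circuit of binary AND and OR gates on given Boolean inputs is P-complete under logarithmic-space reductions [Goldschlager, 1977]. Take the gates and inputs as states, and start at the output. At an OR gate, the agent chooses which argument to move to. At an AND gate, a fair coin chooses. Inputs are absorbing.

Principal $0$ has discount factor $1/2$ and receives $-1$ at false inputs and $0$ elsewhere. For the zero-sum version, add a principal with the opposite rewards and discount factor $1/4$. Both versions have $q=1$ and can be built in logarithmic space.

A run absorbed at a true input has welfare $0$. A run absorbed at a false input at time $m$ has welfare $-\sum_{t\ge m}2^{-t}$ in the first version and $-\sum_{t\ge m}(2^{-t}-4^{-t})$ in the second. Both are negative.

If the output is true, the agent can keep the run on true gates and inputs, and so obtains welfare $0$. If the output is false, note that every action at a false gate moves to a false argument with probability at least $1/2$. The circuit is acyclic, so every strategy reaches a false input with positive probability and has negative welfare. ∎

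## 4 Conclusion

Maximising social welfare under heterogeneous time preferences reduces, with the value preserved exactly, to solving one ordinary discounted MDP. The reduction treats impatience as a chance of leaving, and postpones departures until they cannot make an optimal action suboptimal. The existence of optimal strategies, their counting structure and their polynomial-time synthesis then all follow from the classical theorem for one discount factor.

## References

[Alur et al., 2021] R. Alur, S. Bansal, O. Bastani and K. Jothimurugan. A framework for transforming specifications in reinforcement learning. arXiv:2111.00272, 2021.

[Bahmani et al., 2026] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

[Brown et al., 2010] D. B. Brown, J. E. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801, 2010.

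[Chatterjee et al., 2013] K. Chatterjee, V. Forejt and D. Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. In *LPAR*, LNCS 8312, pages 228–242, 2013.

[Feinberg and Shwartz, 1994] E. A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1):152–168, 1994.

[Goldschlager, 1977] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29, 1977.

[Khachiyan, 1979] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Pitis, 2023] S. Pitis. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. In *NeurIPS*, 2023. arXiv:2310.00435.

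[Puterman, 1994] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[Shapley, 1953] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.
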